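# The Price of a Finite Population: Sensitivity Analysis for Weak Nulls with Treatment Doses, Bounded Outcomes, and Large Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stratified observational study with treatment doses, a sensitivity analysis for an average effect (a Neyman-type weak null) must allow for both unmeasured confounding and arbitrary effect heterogeneity. Existing randomization-based methods are conservative, and it has been unclear how much of this is unavoidable. We answer this question for $N$ subjects in $I$ strata of large average size, under Rosenbaum's dose model with bounded doses and bounded outcome scores. We first show that existing studentized tests can reject a true null with probability tending to one, at every value of the sensitivity parameter, when strata are much larger than $\log I$. We then construct a lower confidence limit that is valid in finite samples for all stratum sizes and all finite populations. When subjects are in fact sampled independently, no valid limit can asymptotically exceed the sharp bound for an infinite population. Our limit converges to that bound as $I/N\to0$ if the score distribution has bounded variation in the dose. The error is $O(\sqrt{I/N})$ for boundedly many dose levels, and for arbitrary doses under Lipschitz and bounded-variation conditions on the score quantiles. An example shows that, for large $I$, no valid method can improve this order.

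## 1 Introduction: Background and Our Main Contributions

Randomization inference treats the study subjects as a fixed, finite population and uses only the randomness of treatment assignment. In an observational study that assignment may be biased, and a sensitivity analysis reports the conclusions that survive bias of a given size. For ordinal or continuous treatments, the standard model for such bias is that of Rosenbaum (1989).

Building on Fogarty (2020, 2023), Zhang and Heng (2024) defined a broad class of average effects for matched and stratified studies with doses, and gave the first sensitivity analyses for this class. They named the worst-case confidence interval for these effects as one of two central problems in the area. They also observed that their methods are conservative, and suggested that this is the price of a model-free, finite-population analysis. We determine the order of that price, and show that it vanishes as strata grow.

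Our results assume that the scores defining the estimand lie in known bounded intervals. There are four main contributions.

- We show that the existing weak-null tests can fail completely in large strata, so stratified studies need a different method (Proposition 1; **Contribution 1**).
- We construct a confidence limit that is valid in finite samples under arbitrary effect heterogeneity. It covers every design, including a single stratum in which no dose is repeated (Theorem 1; **Contribution 2**).
- Under independent sampling, we show that no valid method can asymptotically beat the sharp infinite-population bound. Our limit attains this bound as $I/N\to0$ under a bounded-variation condition (Theorems 3 and 4; **Contribution 3**).
- For boundedly many dose levels, or under regularity conditions on quantiles, the shortfall is $O(\sqrt{I/N})$. For large $I$ this order is optimal in the worst case (Theorems 4 and 5; **Contribution 4**).

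Among other finite-population methods, Rosenbaum (2018) handles large strata for binary treatments and sharp nulls. Zhang, Small and Heng (2024) handle doses with binary outcomes, for sharp nulls and attributable effects. Tian, Yang and Ding (2025) give normal approximations for arbitrary strata without hidden bias.

Under independent sampling, bounds in Rosenbaum-type models were developed by Yadlowsky et al. (2022) for binary treatments and by Dalal and Tchetgen Tchetgen (2025) for continuous ones. We borrow two ideas from the independent-sampling literature. Sharp bounds arise from outcome quantiles (Dorn and Guo, 2023), and a dual bound stays valid when those quantiles are misspecified (Dorn, Guo and Kallus, 2025; Ji, Lei and Spector, 2023). Those results do not cover a fixed population whose doses are assigned by a biased permutation.

## 2 Review

### 2.1 The Sensitivity Model and Neyman-Type Estimands

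Stratum $i=1,\dots,I$ has $n_i\ge2$ subjects, and $N=\sum_i n_i$. We condition on the ordered doses $z_{i1}\le\dots\le z_{in_i}$. Subject $ij$ has potential outcomes $r_{ij}(z)$ and an unmeasured confounder $u_{ij}\in[0,1]$. Together these form the finite population $\mathcal F$.

Let $J_{ik}$ be the subject who receives the dose of rank $k$, with ties ordered at random. In Rosenbaum's model with $\Gamma=e^\gamma\ge1$, strata are independent and, over permutations $(j_1,\dots,j_{n_i})$,
$$
P(J_{i1}=j_1,\dots,J_{in_i}=j_{n_i}\mid\mathcal F)\propto\exp\Big(\gamma\sum_k z_{ik}u_{ij_k}\Big).\tag{1}
$$
Put $D=\max_i(z_{in_i}-z_{i1})$ and $\Lambda=e^{\gamma D}$.

For prespecified functions $f_i^{(k)}$, the estimands of Zhang and Heng (2024) are
$$
\theta=\frac1N\sum_i\frac1{n_i}\sum_{j,k}y_{ijk},\qquad y_{ijk}=n_if_i^{(k)}\{z_{ik},r_{ij}(z_{ik})\}.\tag{2}
$$
We call $y_{ijk}$ a score, and we observe $Y_{ik}=y_{iJ_{ik}k}$. Averaging $f_i^{(k)}$ over tied doses leaves $\theta$ unchanged, so we take it to be the same at tied doses.

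The class includes the sample average treatment effect, thresholded effects and contrasts of stochastic interventions. It also includes the average slope, for which $y_{ijk}=(z_{ik}-\bar z_i)r_{ij}(z_{ik})/s_i^2$. Here $\bar z_i$ and $s_i^2$ are the mean and variance of the doses in stratum $i$.

**Condition 1.** Outcomes lie in a known set, on which each score function takes values in a known interval of length $B$.

We assume Condition 1 throughout. After a known shift and rescaling, all scores lie in $[0,1]$. We use this scale except in the examples of Proposition 1 and Theorem 5.

A possibly randomized statistic $L$ is a *valid* lower limit at level $\alpha$ if $P(L\le\theta\mid\mathcal F)\ge1-\alpha$ under (1) for every $\mathcal F$ allowed by Condition 1. Upper limits follow on replacing $y$ by $1-y$.

### 2.2 Existing Sensitivity Analyses and Their Behavior in Large Strata

To test $\theta=\theta_0$, let $x_i=n_i^{-1}\sum_kY_{ik}-\theta_0$. Both tests of Zhang and Heng (2024) replace $x_i$ by $a_i(x_i-b_i|x_i|)$, where $a_i>0$ and $0\le b_i<1$ depend only on the sensitivity parameter and the doses. They then studentize across strata. With equal stratum sizes and the intercept-only variance estimator, this gives a one-sample $t$-statistic, which is compared with a normal quantile.

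**Proposition 1.** *Fix $\gamma>0$ and $\alpha\in(0,1)$. Take $I\ge2$ strata of even size $n$, with doses $z_{ik}=(k-1)/(n-1)$. Let $u_{ij}=1$ for half of each stratum and $u_{ij}=0$ for the rest. Let $r_{ij}(z)=u_{ij}$, so that the average slope is $\theta=0$. If $n/\log I\to\infty$, then with probability tending to one, both tests with the intercept-only variance estimator reject $\theta=0$ simultaneously at all values of the sensitivity parameter.*

The reason is that every $x_i$ is positive with high probability, so the bias correction becomes a common factor that studentization cancels. This does not contradict the theorems of Zhang and Heng, which assume regularity conditions. It shows that those conditions must exclude such studies.

## 3 Finite-Sample Sensitivity Analysis for Neyman-Type Weak Nulls

### 3.1 Approximating a Stratum by an Infinite Population

Call a positive $n\times n$ matrix $w$ *$\Lambda$-bounded* if $w_{jk}w_{j'k'}\le\Lambda w_{jk'}w_{j'k}$ for all indices. Let $J$ be a random permutation with probability proportional to $\prod_kw_{J_kk}$, and let $P_k$ be the law of $J_k$. Each stratum in (1) has this form, with $w_{jk}=e^{\gamma z_ku_j}$. Put $\kappa=(1+\sqrt\Lambda)/2$, and write TV for total variation distance.

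**Lemma 1.** *Suppose the weights are $\Lambda$-bounded.*

*(a) The laws of $J$ given $J_l=j$ and given $J_l=j'$ can be coupled so that the expected number of ranks $k\ne l$ at which they differ is at most $\kappa$.*

*(b) For independent such permutations with $N$ ranks in total, let $W=\sum_{i,k}c_{ik}(J_{ik})$, where each $c_{ik}$ takes values in an interval of length $R$. Then, for $t>0$,*
$$
P(W-EW\ge t)\le\exp\Big\{-\frac{2t^2}{N(1+\kappa)^2R^2}\Big\}.
$$

**Lemma 2.** *Suppose $w$ is $\Lambda$-bounded, and define probability vectors $\nu_k(j)\propto P_1(j)w_{jk}/w_{j1}$. Then*
$$
\sum_{k=1}^n\mathrm{TV}(P_k,\nu_k)\le(\Lambda-1)\kappa .
$$

In an infinite population following Rosenbaum's model, the laws of the confounder at different doses are exponential tilts of one another. Lemma 2 says that the same holds in every finite stratum, with a *total* error that does not grow with $n$.

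Related approximations were given by Hájek (1964) for two doses, and by McCullagh (2014), Tripathi (2026) and Duan, Lyu and Powell (2026) for permanents. Lemma 1 combines the contraction coefficient of Birkhoff (1957) with the martingale and coupling methods of Maurey (1979) and Chazottes et al. (2007).

### 3.2 The Confidence Limit

Let $\mathcal M$ be the set of finitely supported probability laws on $[0,1]$. For $\lambda\in\mathcal M$ and $z\in[z_{i1},z_{in_i}]$, define
$$
\nu_{iz}^\lambda(u)\propto e^{\gamma(z-z_{i1})u}\lambda(u),\qquad
\bar\nu_i^\lambda=\frac1{n_i}\sum_k\nu^\lambda_{iz_{ik}},\qquad
h_{iz}^\lambda=\frac{\bar\nu_i^\lambda}{\nu_{iz}^\lambda}.
$$
Here $\nu_{iz}^\lambda$ is a candidate law for the confounder at dose $z$. The function $h_{iz}^\lambda$ is the corresponding inverse probability weight, and lies in $[1/\Lambda,\Lambda]$.

At $z=z_{ik}$, let $\omega_{ik}^\lambda$ be the nonincreasing rearrangement of $h_{iz}^\lambda(U)$ for $U\sim\nu_{iz}^\lambda$. This is a right-continuous step function on $[0,1]$ with integral one. Denote its downward jumps by $d_s$ and their locations by $t_s\in(0,1)$.

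Let $\rho_t(x)=x(t-1\{x<0\})$ be the check loss. Given a *working quantile function* $\hat Q_{ik}$ with values in $[0,1]$, define the corrected score
$$
g_{ik}^\lambda(y)=y-\sum_sd_s\,\rho_{t_s}\{y-\hat Q_{ik}(t_s)\}.\tag{3}
$$

**Lemma 3.** *Dropping indices, the slope of $g$ lies in $[1/\Lambda,\Lambda]$. For any joint law of $U\sim\nu$ and $Y\in[0,1]$, where $Y$ has quantile function $Q$,*
$$
E\,g(Y)\le\int_0^1\omega(t)Q(t)\,dt\le E\{h(U)Y\}.
$$
*The first inequality is an equality if $\hat Q=Q$.*

Split each stratum into two folds: the odd ranks $\mathcal K_{i1}$ and the even ranks $\mathcal K_{i2}$. The function $\hat Q_{ik}$ may be computed in any way from the doses and from the outcomes, in all strata, at ranks of parity opposite to $k$. Define
$$
\hat L=\frac1N\sum_{i=1}^I\sum_{e=1}^2\inf_{\lambda\in\mathcal M}\sum_{k\in\mathcal K_{ie}}g^\lambda_{ik}(Y_{ik})
-(3+\sqrt\Lambda)\Big\{\Lambda\sqrt{\frac{\log(3/\alpha)}N}+(\Lambda^2-1)\frac IN\Big\}.\tag{4}
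$$

**Theorem 1.** *Under (1) and Condition 1, $P(\hat L\le\theta\mid\mathcal F)\ge1-\alpha$ for every design, every finite population and every such choice of working quantile functions.*

### 3.3 Computation and a Studentized Version

Formula (4) involves no sum over permutations, but the minimization over $\lambda$ need not be convex. It can be replaced by a finite search. Let $\mathcal M_q$ consist of the laws whose atoms and masses are multiples of $1/q$. There are $\binom{2q}q\le4^q$ of them.

**Proposition 2.** *Define $\hat L_q$ by using $\mathcal M_q$ in (4) and subtracting a further $\epsilon_q=5\Lambda^3(\log\Lambda)/q$. Then $\hat L_q$ is valid, and $\hat L_q\ge\hat L-\epsilon_q$.*

For bounded $\Lambda$, the choice $q=\lceil\log N\rceil$ gives a search of polynomial size at an additional cost of $O(1/\log N)$.

The allowance for sampling error in (4) is much larger than a normal approximation would suggest. It can be replaced by a standard error when the working quantiles are fixed in advance, for example from a pilot study. For $\boldsymbol\lambda\in\mathcal M^I$, put
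$$
T(\boldsymbol\lambda)=\frac1N\sum_{i,k}g_{ik}^{\lambda_i}(Y_{ik}),\qquad
S^2(\boldsymbol\lambda)=\frac1{N^2}\sum_{i,k}\Big\{g_{ik}^{\lambda_i}(Y_{ik})-\int_0^1\omega_{ik}^{\lambda_i}\hat Q_{ik}\Big\}^2 .
$$

**Theorem 2.** *Consider a sequence of finite populations satisfying (1) and Condition 1, with working quantile functions fixed in advance. Suppose that $\Lambda$ is bounded, $I=o(\sqrt N)$, and $\liminf N^{-1}\sum_{i,k}\mathrm{Var}(Y_{ik}\mid\mathcal F)>0$. For $\alpha<1/2$, the lower limit $\inf_{\boldsymbol\lambda}\{T(\boldsymbol\lambda)-\Phi^{-1}(1-\alpha)S(\boldsymbol\lambda)\}$ has asymptotic coverage at least $1-\alpha$.*

## 4 Sharpness and the Price of a Finite Population

### 4.1 A Bound That No Valid Method Can Beat

As in the theory of design sensitivity (Rosenbaum, 2004), we require validity for every finite population but assess performance under a sampling law $\mathbb P$. Under $\mathbb P$, the permutations of subject labels are independent and uniform. The outcomes observed at the $N$ dose ranks are independent of these permutations and of one another, with laws that depend only on the stratum and the dose. Independent and identically distributed sampling within strata gives such a law after conditioning on the doses, with or without hidden bias.

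Let $Q_{ik}$ be the quantile function of $Y_{ik}$ under $\mathbb P$, and define
$$
\underline\theta=\frac1N\sum_i\inf_{\lambda\in\mathcal M}\sum_k\int_0^1\omega_{ik}^\lambda(t)Q_{ik}(t)\,dt .\tag{5}
$$
This is the sharp lower bound for an infinite population with the same dose distributions and observed outcome laws. At each dose, it pairs the largest weights with the smallest scores.

**Theorem 3.** *Under Condition 1, for every design, every $\mathbb P$, every valid lower limit $L$ and every $t>0$,*
$$
\mathbb P(L>\underline\theta+t)\le\alpha+e^{-2Nt^2}.
$$

For small bias, the bound has a closed form.

**Proposition 3.** *Let $q_i$ be the sum over $k$ of the quantile functions of $(z_{ik}-\bar z_i)(Y_{ik}-\mathbb EY_{ik})$. For $\gamma D\le1$, with an absolute implied constant,*
$$
\underline\theta=\frac1N\sum_{i,k}\mathbb EY_{ik}-\frac\gamma{2N}\sum_i\int_0^1|q_i(t)|\,dt+O(\gamma^2D^2).
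$$

### 4.2 Attaining the Bound

The next condition concerns performance only. It is not needed for validity.

**Condition 2.** For a constant $M$, one of the following statements holds for all strata.

(a) $\sum_k\|Q_{i,k+1}-Q_{ik}\|_1\le M$.

(b) $\sum_k\|Q_{i,k+1}-Q_{ik}\|_\infty\le M$, and each $Q_{ik}$ is $A$-Lipschitz for a known $A\ge1$.

(c) The stratum has at most $M$ distinct doses.

Cases (a) and (c) allow binary, ordinal and continuous outcomes. Cases (a) and (b) allow all doses to be distinct, and they allow the jumps created by thresholded estimands.

In cases (a) and (b), divide the ranks in stratum $i$ into consecutive blocks of size between $\lceil\sqrt{n_i}\rceil$ and $2\lceil\sqrt{n_i}\rceil$. Let $\tilde Q_{ik}$ be the empirical quantile function of the scores in the block of $k$ that have the opposite parity. Use its largest $A_i$-Lipschitz minorant,
$$
\hat Q_{ik}(t)=\inf_{0<t'\le1}\{\tilde Q_{ik}(t')+A_i|t-t'|\},
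$$
with $A_i=n_i^{1/4}$ in case (a) and $A_i=A$ in case (b). In case (c), take the blocks to be the groups of tied doses and set $\hat Q_{ik}=\tilde Q_{ik}$, with $\hat Q_{ik}=0$ in a block of size one.

**Theorem 4.** *Under Conditions 1 and 2, with these working quantile functions,*
$$
\mathbb E|\hat L-\underline\theta|\le
\begin{cases}C\,(I/N)^{1/4}&\text{in case (a)},\\ C\,(I/N)^{1/2}&\text{in cases (b) and (c)}.\end{cases}
$$
*The constant $C$ depends only on $\alpha$, $M$, an upper bound for $\Lambda$ and, in case (b), $A$.*

**Corollary 1.** *Suppose Conditions 1 and 2 hold with fixed constants, $\Lambda$ is bounded, and $I/N\to0$. If $\liminf\underline\theta>\theta_0$, the test that rejects $\theta\le\theta_0$ when $\hat L>\theta_0$ has power tending to one. If $\limsup\underline\theta<\theta_0$, every test of $\theta\le\theta_0$ that has level $\alpha$ over all finite populations has limiting power at most $\alpha$.*

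In this regime, therefore, no valid test has a larger design sensitivity.

### 4.3 The Rate Cannot Be Improved

The error in Lemma 2 is of order $1/n$ per subject, which might suggest a price of order $1/n$. The worst-case price is larger.

**Theorem 5.** *Fix $\Gamma>1$ and put $c=(\Gamma-1)/\{96(2\Gamma+1)\}$. Consider $I$ strata of even size $n$, with half the doses equal to 0 and half equal to 1. Let outcomes lie in $[-1,1]$, and let $\theta$ be the sample average treatment effect. There are outcome laws, depending only on $\Gamma$ and satisfying Conditions 2(b) and 2(c), under which every valid lower limit $L$ satisfies*
$$
\mathbb P\big(L>\underline\theta-c\sqrt{I/N}\big)\le\alpha+\frac2{c^2I}.
$$

The conclusion holds even if $L$ is designed with knowledge of these laws. Since $\sqrt{I/N}=n^{-1/2}$, adding more strata of the same size does not remove the shortfall.

## 5 Discussion

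For bounded scores and doses, and under Condition 2, a finite-population sensitivity analysis in large strata can reach the same limit as an analysis of an infinite population. Under Condition 2(b) or 2(c), and with many strata, the worst-case price is of the order of the inverse square root of the average stratum size.

The results have several limitations. For pairs and other small matched sets, (4) is valid but may be uninformative, and we claim no improvement over existing methods there. The constants in (4) have not been optimized, and we report no numerical study. The rates in Theorem 4 refer to the exact infimum in (4); the polynomial-size search reaches the same limit with a slower guarantee. We do not claim that the exponent $1/4$ in case (a) is optimal.

## Appendix A: Technical Proofs

We drop the stratum index when possible. The symbol $C$ denotes a constant that does not depend on $I$ or the $n_i$.

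Let $\mathcal K$ be the odd or the even ranks in $\{1,\dots,n\}$. The partial sums of $1\{k\in\mathcal K\}-|\mathcal K|/n$ lie in $[-1/2,1/2]$ and end at zero. Summation by parts therefore gives, in any normed space,
$$
\Big\|\sum_{k\in\mathcal K}x_k-\frac{|\mathcal K|}n\sum_{k=1}^nx_k\Big\|\le\frac12\sum_{k<n}\|x_{k+1}-x_k\|.\tag{6}
$$

The ratio $\nu_z/\nu_{z'}$ lies between $e^{-\gamma|z-z'|}$ and $e^{\gamma|z-z'|}$. Swapping two ranks in (1) gives the corresponding bounds for $P_k/P_l$. Hence
$$
\mathrm{TV}(\nu_z,\nu_{z'})\le\gamma|z-z'|,\qquad\mathrm{TV}(P_k,P_l)\le\gamma|z_k-z_l|.\tag{7}
$$

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** A *subproblem* consists of a set of rows of $w$ and an equally large set of columns, matched with probability proportional to the product of the weights. Conditioning on part of a matching leaves a subproblem. Put $\tau=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, so that $\kappa=1/(1-\tau)$.

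Consider two subproblems of size $m$ that differ in exactly one row or in exactly one column. We claim that they can be coupled so that the expected number of pairs in the first matching but not the second is at most $1+\tau+\dots+\tau^{m-1}$. This is clear for $m=1$.

For the induction step, suppose by symmetry that the first subproblem has row $a$ where the second has row $a'$. The partners of these rows have laws
$$
\mu(k)\propto w_{ak}Z_k,\qquad\mu'(k)\propto w_{a'k}Z_k,
$$
where $Z_k$ is the total weight of matchings of the common rows that avoid column $k$. The odds of any event under these two laws differ by a factor of at most $\Lambda$. Thus
$$
\mathrm{TV}(\mu,\mu')\le\max_{0\le p\le1}\Big\{\frac{\Lambda p}{1+(\Lambda-1)p}-p\Big\}=\tau .
$$
Couple the partners maximally. If they agree, complete the two matchings identically. Otherwise the remaining subproblems have size $m-1$ and differ in one column, so the induction hypothesis applies. This proves the claim.

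Conditioning on $J_l=j$ and on $J_l=j'$ leaves subproblems that differ in one row, which gives (a).

For (b), reveal the $J_{ik}$ one at a time. Apply (a) to the subproblem that remains at each step. Given the past, each increment of the Doob martingale of $W$ then lies in an interval of length $(1+\kappa)R$. By Hoeffding's lemma, its conditional moment generating function at $s$ is at most $\exp\{s^2(1+\kappa)^2R^2/8\}$. Chernoff's bound gives (b). ∎

**Lemma 2.** Clearly $\nu_1=P_1$. For $k\ge2$, take $v_{jk}\propto w_{jk}/w_{j1}$, scaled so that $\min_jv_{jk}=1$. Then $v_{jk}\in[1,\Lambda]$. Swapping ranks 1 and $k$ gives
$$
P(J_k=j,J_1=j')=P(J_1=j,J_k=j')\,v_{jk}/v_{j'k}.
$$
Summing over $j'$ yields $P_k(j)=P_1(j)v_{jk}b_{jk}$, where $b_{jk}=E(1/v_{J_kk}\mid J_1=j)$.

By Lemma 1(a), $\sum_{k\ge2}|b_{jk}-b_{1k}|\le(1-1/\Lambda)\kappa$ for every $j$. Therefore the vectors $\tilde\nu_k(j)=P_1(j)v_{jk}b_{1k}$ satisfy
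$$
\sum_{k\ge2}\|P_k-\tilde\nu_k\|_1\le(\Lambda-1)\kappa .
$$
Normalizing $\tilde\nu_k$ gives $\nu_k$ and at most doubles its $\ell^1$ distance from $P_k$. Total variation is half that distance. ∎

**Lemma 3.** Since $\int\omega=1$, we have $\omega=1+\sum_sd_s(1_{[0,t_s)}-t_s)$. Let $\hat F$ be the distribution function corresponding to $\hat Q$. Then $y<\hat Q(t)$ if and only if $\hat F(y)<t$, so
$$
g'(y)=\omega\{\hat F(y)\}\in[1/\Lambda,\Lambda]\quad\text{for almost every }y.\tag{8}
$$

Let $F$ be the distribution function of $Y$. The map $q\mapsto E\rho_t(Y-q)$ has right derivative $F(q)-t$. It is minimized at $Q(t)$, where it equals $tEY-\int_0^tQ$. Consequently,
$$
\int\omega Q-Eg(Y)=\sum_sd_s\,\Delta(t_s),\qquad \Delta(t)=\int_{Q(t)}^{\hat Q(t)}\{F(x)-t\}\,dx\ge0.\tag{9}
$$
This proves the first inequality and the equality statement. The second inequality is the rearrangement inequality: for given marginals, the expected product is smallest when the variables are oppositely ordered. ∎

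### A.2 Proof of Proposition 1

By Lemma 2, $\sum_k|Eu_{J_k}-m(z_k)|\le C$, where $m(z)=\{1+\exp(-a_n-\gamma z)\}^{-1}$ for some $a_n$. Since $\sum_ku_{J_k}=n/2$, the average of the $m(z_k)$ tends to $1/2$. Hence $a_n$ is bounded, and $m'\ge c_0>0$ on $[0,1]$.

Now $x_i$ is the least-squares slope of $u_{J_k}$ on $z_k$. Its mean is therefore at least $c_0-O(1/n)$, and this mean is the same in all strata. Lemma 1(b) gives
$$
P\big(\max_i|x_i-Ex_i|>\epsilon\big)\le2Ie^{-n\epsilon^2/C}\to0 .
$$
Thus all $x_i$ are positive with probability tending to one, and their $t$-statistic tends to infinity in probability. When all $x_i$ are positive, either correction multiplies them by a common positive number, whatever the sensitivity parameter. This leaves the $t$-statistic unchanged. ∎

### A.3 Proof of Theorem 1

*Step 1: one fold.* Fix $e$ and condition on the assignments at all ranks of the other parity. The working quantiles for fold $e$ are now fixed. In each stratum, the remaining subjects $\mathcal S$ are assigned to the ranks $\mathcal K$ according to (1). Put $m=|\mathcal S|=|\mathcal K|$, and let $P_k$ be the conditional law of $J_k$.

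By Lemma 2, there are laws on $\mathcal S$ of the form $\nu_k(j)\propto\lambda_je^{\gamma(z_k-z_1)u_j}$ with
$$
\sum_{k\in\mathcal K}\mathrm{TV}(P_k,\nu_k)\le(\Lambda-1)\kappa .
$$
Use the same formula to define $\nu_k$ for all $k\le n$, and let $\bar\nu$ be the average of these $n$ laws. Let $\lambda\in\mathcal M$ be proportional to $\sum_j\lambda_j\delta_{u_j}$. Then $\bar\nu(j)/\nu_k(j)=h^\lambda_{z_k}(u_j)$, so Lemma 3 gives
$$
Eg_k^\lambda(Y_k)\le\sum_j\nu_k(j)g_k^\lambda(y_{jk})+\Lambda\,\mathrm{TV}(P_k,\nu_k)
\le\sum_j\bar\nu(j)y_{jk}+\Lambda\,\mathrm{TV}(P_k,\nu_k).\tag{10}
$$

The average of the $P_k$ over $\mathcal K$ is the uniform law on $\mathcal S$. By (6) and (7),
$$
m\,\mathrm{TV}(\bar\nu,\mathrm{Unif}_{\mathcal S})\le\tfrac12\log\Lambda+(\Lambda-1)\kappa .
$$
Write $\bar y_j^{\,e}=m^{-1}\sum_{k\in\mathcal K}y_{jk}$. Summing (10) over $\mathcal K$ gives
$$
E\sum_{k\in\mathcal K}g_k^\lambda(Y_k)\le\sum_{j\in\mathcal S}\bar y_j^{\,e}+(\Lambda^2-1)\kappa+\tfrac12\log\Lambda.\tag{11}
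$$

Let $\ell=\log(3/\alpha)$, and let $N_e$ be the total size of fold $e$. Apply Lemma 1(b) with $R=\Lambda$. With probability at least $1-\alpha/3$, the sum of these corrected scores over all strata exceeds its conditional mean by at most $(1+\kappa)\Lambda\sqrt{N_e\ell/2}$.

*Step 2: returning to $\theta$.* Let $e(k)$ be the fold of rank $k$. The first terms on the right of (11), summed over folds and strata, equal
$$
W=\sum_{i,k}\bar y_{iJ_{ik}}^{\,e(k)} .
$$
This is a statistic of the form in Lemma 1(b), with $R=1$. Now let $P_k$ denote the unconditional laws. A stratum contributes to $EW-N\theta$ the amount
$$
\sum_j\Big\{\sum_{k\in\mathcal K_1}P_k(j)-\frac{|\mathcal K_1|}n\Big\}(\bar y_j^{\,1}-\bar y_j^{\,2}).
$$
Since $\sum_kP_k(j)=1$, this is at most $\log\Lambda$ by (6) and (7). Hence, with probability at least $1-\alpha/3$,
$$
W\le N\theta+I\log\Lambda+(1+\kappa)\sqrt{N\ell/2}.
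$$

*Step 3: combining the bounds.* Each infimum in (4) is at most its value at the $\lambda$ from Step 1. Also $\sqrt{N_1}+\sqrt{N_2}\le\sqrt{2N}$. With probability at least $1-\alpha$, the sum of the infima is therefore at most
$$
N\theta+I\{2(\Lambda^2-1)\kappa+2\log\Lambda\}+(1+\kappa)(\Lambda+2^{-1/2})\sqrt{N\ell}.
$$
The theorem follows because $\log\Lambda\le\Lambda^2-1$ and $2(1+\kappa)=3+\sqrt\Lambda$. ∎

### A.4 Proof of Proposition 2

Given $\lambda$, round its atoms and then its distribution function to the nearest multiples of $1/q$. This gives $\lambda'\in\mathcal M_q$ and a coupling of $U\sim\lambda$ with $U'\sim\lambda'$ such that $E|U-U'|\le1/q$.

Shift the doses so that $z_1=0$. Put $\epsilon=(\log\Lambda)/q$ and $G(z)=Ee^{\gamma zU}\ge1$, and use primes for the quantities defined by $\lambda'$. Then $|\log G-\log G'|\le\Lambda\epsilon$. The functions
$$
p(u)=\frac{e^{\gamma z_ku}}{G(z_k)},\qquad h(u)=\frac1n\sum_le^{\gamma(z_l-z_k)u}\frac{G(z_k)}{G(z_l)}
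$$
are bounded by $\Lambda$. Comparing their logarithms with those of $p'$ and $h'$ gives
$$
E|p(U)-p'(U')|\le\Lambda(1+\Lambda)\epsilon,\qquad E|h(U)-h'(U')|\le\Lambda(1+2\Lambda)\epsilon .
$$
For any 1-Lipschitz $\phi$ with $\phi(0)=0$, it follows that
$$
\big|E[p(U)\phi\{h(U)\}]-E[p'(U')\phi\{h'(U')\}]\big|\le5\Lambda^3\epsilon=\epsilon_q .
$$
By Kantorovich–Rubinstein duality, $\|\omega_k^\lambda-\omega_k^{\lambda'}\|_1\le\epsilon_q$.

By Lemma 3, using $g_k^{\lambda'}$ in (10) thus adds at most $\epsilon_q$ to the final bound there. The rest of the proof of Theorem 1 is unchanged. Finally, restricting an infimum can only increase it. ∎

### A.5 Proof of Theorem 2

Choose $\lambda_i$ by applying Lemma 2 to the whole of stratum $i$. The argument for (11) gives $ET\le\theta+CI/N$. Put
$$
c_{jk}=g_k(y_{jk})-\int\omega_k\hat Q_k,\qquad W=\sum_{i,k}c_{iJ_{ik}k},\qquad v=\sum_{i,k}Ec_{iJ_{ik}k}^2 .
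$$
The $c_{jk}$ are bounded. Since $g'\ge1/\Lambda$, the variance assumption gives $\liminf v/N>0$. Lemma 1(b) then gives $N^2S^2/v\to1$ in probability.

For $|t|\le1$, tilt the weights of a stratum to $w_{jk}e^{tc_{jk}}$. These weights are $C$-bounded. Let $P_k^t$ and $\nu_k^t$ be the corresponding laws in Lemma 2. The derivative of $\log P_1^t(j)$ in $t$ is $E^t(W\mid J_1=j)-E^tW$, which is bounded by Lemma 1(a). Hence
$$
\nu_k^t(j)=\nu_k^0(j)\{1+tc_{jk}+a_j(t)+b_k(t)+O(t^2)\},\qquad a_j(t),\,b_k(t)=O(|t|).
$$

Write $c_{jk}=\tilde c_{jk}+\xi_j+\beta_k$, where $\tilde c$ is the residual from the additive least-squares fit with weights $\nu_k^0(j)$. Let osc denote the range of an array. The normal equations and the bound $\mathrm{TV}(\nu_k^0,\nu_l^0)\le1-1/\Lambda$ give
$$
\operatorname{osc}\beta\le\operatorname{osc}c+(1-1/\Lambda)\operatorname{osc}\xi,\qquad
\operatorname{osc}\xi\le\operatorname{osc}c+\operatorname{osc}\beta .
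$$
So $\xi$, $\beta$ and $\tilde c$ can be taken to be bounded.

We now evaluate $\sum_{j,k}\{\nu_k^t(j)-\nu_k^0(j)\}c_{jk}$. The $\beta_k$ contribute zero. The $\xi_j$ contribute $O(1)$, because $\sum_j|\sum_k\nu_k^t(j)-1|\le C$ by Lemma 2. By orthogonality, $\tilde c$ contributes $t\sigma_i^2+O(n_it^2)$, where
$$
\sigma_i^2=\sum_{j,k}\nu_k^0(j)\tilde c_{jk}^2\le\sum_kEc_{J_kk}^2+C .
$$
Put $\sigma^2=\sum_i\sigma_i^2\le v+CI$. Replacing each $\nu_k^t$ by $P_k^t$ costs $O(1)$ per stratum, so
$$
\frac d{dt}\log Ee^{t(W-EW)}=t\sigma^2+O(Nt^2+I).
$$

Integrating shows that the log moment generating function of $(W-EW)/\sqrt N$ at each fixed $s$ is $s^2\sigma^2/(2N)+o(1)$. Take any subsequence on which $\sigma^2/N$ and $v/N$ converge. Along it, $(W-EW)/\sqrt N$ has a possibly degenerate centered normal limit with variance at most $\lim v/N$. Since $I=o(\sqrt N)$, we obtain
$$
\limsup P\{T-\Phi^{-1}(1-\alpha)S>\theta\}\le\alpha .
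$$
Taking the infimum over $\boldsymbol\lambda$ can only increase coverage. ∎

### A.6 Proofs of Theorem 3 and Proposition 3

**Theorem 3.** Fix $0<\epsilon<t$, and choose laws $\lambda_i$ that attain (5) to within $\epsilon$. For each stratum and each distinct dose $z=z_k$, couple $U\sim\nu_z$ with an outcome having its law under $\mathbb P$, so that $h_z(U)$ and the score are oppositely ordered. Their expected product is then $\int\omega_kQ_k$. Let $K_z(\cdot\mid u)$ be the conditional law of the outcome given $U=u$.

Generate each stratum independently as follows.

1. Draw $J$ uniformly.
2. Draw $u_{J_k}\sim\nu_{z_k}$ independently over $k$.
3. For each subject $j$ and each distinct dose $z$, draw $r_j(z)\sim K_z(\cdot\mid u_j)$ independently.

The joint probability of $J$ and $u$ is proportional to $\exp\{\gamma\sum_k(z_k-z_1)u_{J_k}\}\prod_j\lambda(u_j)$. Step 3 does not involve $J$. Therefore $J$ follows (1) given $\mathcal F$, and $L\le\theta$ with probability at least $1-\alpha$. By construction, the observed data have law exactly $\mathbb P$.

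Given the permutations, $\theta$ is the average of the $N$ independent variables $n_i^{-1}\sum_ky_{ijk}\in[0,1]$. Let $m_k(u)$ be the mean score under $K_{z_k}(\cdot\mid u)$. A stratum contributes to the conditional mean of $N\theta$ the amount
$$
\sum_k\sum_u\bar\nu(u)m_k(u)=\sum_k\int\omega_kQ_k .
$$
So the conditional mean of $\theta$ is at most $\underline\theta+\epsilon$. Hoeffding's inequality gives $\mathbb P(L>\underline\theta+t)\le\alpha+e^{-2N(t-\epsilon)^2}$. Now let $\epsilon\downarrow0$. ∎

**Proposition 3.** Let $\bar u$ be the mean of $\lambda$. Uniformly in $\lambda$ and $u$,
$$
h_{z_k}(u)=1-\gamma(z_k-\bar z)(u-\bar u)+O(\gamma^2D^2).
$$
Also $\mathrm{TV}(\nu_{z_k},\lambda)\le\gamma D$. Hence the law of the weight is within $O(\gamma^2D^2)$, in 1-Wasserstein distance, of the law of $1-\gamma(z_k-\bar z)(U-\bar u)$ with $U\sim\lambda$.

Let $Q_\lambda$ be the quantile function of $\lambda$. Minimizing over couplings at each dose gives
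$$
\sum_k\int\omega_kQ_k=\sum_k\mathbb EY_k-\gamma\int Q_\lambda\,q_i+O(n\gamma^2D^2).
$$
The function $q_i$ is nondecreasing and has integral zero. The last integral is therefore largest when $Q_\lambda=1\{q_i>0\}$, where it equals $\frac12\int|q_i|$. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

Fix a stratum and a fold $\mathcal K$. Put $\ell_k^\lambda=\int\omega_k^\lambda Q_k$, and let $\mathbb E'$ denote expectation given the other fold. Then
$$
\Big|\inf_\lambda\sum_{k\in\mathcal K}g_k^\lambda(Y_k)-\frac{|\mathcal K|}n\inf_\lambda\sum_{k=1}^n\ell_k^\lambda\Big|\le R_1+R_2+R_3,
$$
where
$$
\begin{aligned}
R_1&=\sup_\lambda\Big|\sum_{k\in\mathcal K}\ell_k^\lambda-\frac{|\mathcal K|}n\sum_{k=1}^n\ell_k^\lambda\Big|,\\
R_2&=\sup_\lambda\sum_{k\in\mathcal K}\{\ell_k^\lambda-\mathbb E'g_k^\lambda(Y_k)\},\\
R_3&=\sup_\lambda\Big|\sum_{k\in\mathcal K}\{g_k^\lambda(Y_k)-\mathbb E'g_k^\lambda(Y_k)\}\Big| .
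\end{aligned}
$$

*Step 1: continuity in the dose, and $R_1$.* Define the rearrangement $\omega_z$ for every $z\in[z_1,z_n]$. Let $\mu$ be Lebesgue measure on $[0,1]$ plus unit masses at 0 and 1.

We have $|h_z-h_{z'}|\le\Lambda\gamma|z-z'|$ pointwise. The same bound holds for $|\omega_z-\omega_{z'}|$ at 0 and at 1, where $\omega_z$ equals the maximum and the minimum of $h_z$. Coupling $\nu_z$ and $\nu_{z'}$ maximally and using (7) bounds the Lebesgue integral of $|\omega_z-\omega_{z'}|$ by $2\Lambda\gamma|z-z'|$. Thus, uniformly in $\lambda$,
$$
\|\omega_z-\omega_{z'}\|_{L^1(\mu)}\le4\Lambda\gamma|z-z'|.\tag{12}
$$
Each case of Condition 2 implies the inequality in case (a). Therefore $\sum_k|\ell^\lambda_{k+1}-\ell^\lambda_k|\le4\Lambda\log\Lambda+\Lambda M$, and (6) gives $R_1\le C$.

*Step 2: $R_2$.* By (9), $R_2\le\Lambda\sum_k\sup_t\Delta_k(t)$. When $x$ lies strictly between $Q_k(t)$ and $\hat Q_k(t)$, the number $t$ lies between $F_k(x)$ and $\hat F_k(x)$. Hence
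$$
\sup_t\Delta_k(t)\le\|\hat F_k-F_k\|_1=\|\hat Q_k-Q_k\|_1.\tag{13}
$$
A block of size $b\ge2$ contains at least $b/3$ ranks of each parity. The empirical distribution function used in that block is therefore within $Cb^{-1/2}$ of its mean in expected $L^1$ norm.

In case (c), that mean is $F_k$. Summing over the at most $M$ blocks gives $\mathbb ER_2\le C\sqrt{Mn}$.

In case (a), the mean differs from $F_k$ by at most the $L^1$ variation within the block. These variations sum over $k$ to at most $2\lceil\sqrt n\rceil M$. Moreover,
$$
\tilde Q_k(t-1/A_i)\le\hat Q_k(t)\le\tilde Q_k(t),
$$
where $\tilde Q_k=0$ at nonpositive arguments. So $\|\hat Q_k-\tilde Q_k\|_1\le1/A_i=n^{-1/4}$. With (13), this gives $\mathbb ER_2\le Cn^{3/4}$.

In case (b), write $Y_l=Q_l(T_l)$ with independent uniform variables $T_l$. Let $\delta$ be the sup-norm variation of the $Q_l$ within the block of $k$. Let $\eta$ be the Kolmogorov distance between the uniform law and the empirical law of the $T_l$ that enter $\tilde Q_k$. Extend $Q_k$ by its endpoint values. Then
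$$
Q_k(t-\eta)-\delta\le\tilde Q_k(t)\le Q_k(t+\eta)+\delta .
$$
The left side is $A$-Lipschitz, so $\hat Q_k$ satisfies the same two inequalities. Thus $\hat Q_k(t)$ is within $\delta$ of $Q_k(t')$ for some $t'\in[0,1]$ with $|t'-t|\le\eta$.

The interval between $Q_k(t)$ and $Q_k(t')$ has length at most $A\eta$, and $|F_k-t|\le\eta$ in its interior. It follows that $\Delta_k(t)\le A\eta^2+\delta$. For $m$ uniform variables, $P(\eta>x)\le2e^{-2mx^2}$ (Massart, 1990), so $\mathbb E\eta^2\le3/\sqrt n$. The values of $\delta$ sum over $k$ to at most $2\lceil\sqrt n\rceil M$. Hence $\mathbb ER_2\le C\sqrt n$.

*Step 3: $R_3$.* Put $\xi_k(x)=F_k(x)-1\{Y_k\le x\}$. By (8),
$$
g_k^\lambda(Y_k)-\mathbb E'g_k^\lambda(Y_k)=\int_0^1\omega_k^\lambda\{\hat F_k(x)\}\,\xi_k(x)\,dx.\tag{14}
$$
In case (c), the first factor is common to all ranks in a block. Thus
$$
R_3\le\Lambda\sum_{\text{blocks}}\int_0^1\Big|\sum_{k\in\mathcal K\cap\text{block}}\xi_k(x)\Big|\,dx,
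$$
which has expectation at most $C\sqrt{Mn}$.

In cases (a) and (b), substitute $x=\hat Q_k(t)$. Since $\hat F_k\{\hat Q_k(t)\}=t$ wherever $\hat Q_k'(t)>0$, expression (14) equals $\int\omega_k^\lambda\zeta_k\,d\mu$. Here
$$
\zeta_k(t)=\xi_k\{\hat Q_k(t)\}\hat Q_k'(t)\ \ (0<t<1),\qquad
\zeta_k(0)=\int_0^{\hat Q_k(0)}\xi_k,\qquad
\zeta_k(1)=\int_{\hat Q_k(1)}^1\xi_k .
$$
Given the other fold, the $\zeta_k$ are independent, centered and bounded by $A_i$. They do not depend on $\lambda$. A fourth-moment calculation gives, for any $\mathcal C\subseteq\mathcal K$,
$$
\mathbb E'\Big\|\sum_{k\in\mathcal C}\zeta_k\Big\|_{L^4(\mu)}\le CA_i\sqrt{|\mathcal C|}.
$$

For $p\ge0$, divide $[z_1,z_n]$ into $2^p$ equal cells, and let $z^{(p)}$ be the left endpoint of the cell containing $z$. By (12) and the bound $\omega\le\Lambda$,
$$
\omega_z=\omega_{z_1}+\sum_{p\ge1}(\omega_{z^{(p)}}-\omega_{z^{(p-1)}}),\qquad
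\|\omega_{z^{(p)}}-\omega_{z^{(p-1)}}\|_{L^{4/3}(\mu)}\le C2^{-3p/4}.
$$
The $p$th term is the same for all doses in a cell at level $p$. Apply Hölder's inequality in each cell, writing $\mathcal C$ for the ranks of the fold whose doses lie in that cell. Since $\sum_{\mathcal C}\sqrt{|\mathcal C|}\le2^{p/2}\sqrt n$ at level $p$,
$$
\mathbb ER_3\le CA_i\sum_{p\ge0}2^{-3p/4}\,2^{p/2}\sqrt n\le CA_i\sqrt n .
$$

*Step 4: summing over strata.* Each stratum contributes an expected error of at most $Cn_i^{3/4}$ in case (a), and at most $C\sqrt{n_i}$ in cases (b) and (c). By concavity, $N^{-1}\sum_in_i^a\le(I/N)^{1-a}$ for $0<a<1$. The allowance subtracted in (4) is at most $C\sqrt{I/N}$. This proves Theorem 4.

The first part of Corollary 1 follows from Markov's inequality. For the second, set $L=\theta_0$ when the test rejects and $L=-\infty$ otherwise. This limit is valid, so Theorem 3 applies. ∎

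### A.8 Proof of Theorem 5

We construct two least favorable infinite populations and choose between them in a way that depends on the realized finite population but is invisible in the data. Mixtures with matching observable laws are a standard device for nonsmooth functionals; see Cai and Low (2011).

*Step 1: the outcome laws.* Let $n=2m$. The outcome at dose 0 is zero. The outcome at dose 1 is $R=SX$, where $X$ is uniform on $(0,1]$. Independently of $X$, the sign $S$ takes the values $(-1,0,1)$ with probabilities proportional to $(1,1,\Gamma)$. Both quantile functions are Lipschitz, so Conditions 2(b) and 2(c) hold with constants depending only on $\Gamma$.

For any $\lambda$, the weight at dose 1 is $(1+\nu_0/\nu_1)/2$, and $\nu_0/\nu_1$ takes values in an interval $[b,\Gamma b]$. Under any coupling,
$$
E\{(\nu_0/\nu_1)(U)\,R\}\ge b\,(ER_+-\Gamma ER_-)=0 .
$$
Hence $\underline\theta\ge\theta_*$, where $\theta_*=ER/2$.

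*Step 2: two laws for a stratum.* For $a\in\{0,1\}$, define a joint law $\Pi_a$ of the population and the assignment as follows.

1. Draw the assignment uniformly.
2. Give treated subjects independent signs $S_j$ with the law above.
3. Give controls independent signs with probabilities proportional to $(1,\Gamma^{-a},1)$.
4. Set $u_j=0,a,1$ when $S_j=-1,0,1$, respectively.
5. Set $r_j(0)=0$ and $r_j(1)=S_jX_j$, with independent uniform $X_j$.

The ratio of the treated to the control sign probabilities is proportional to $\Gamma^{u_j}$. So, given the population, the assignment follows (1). Under both laws, the observed data have law $\mathbb P$. The stratum effect $\theta_i=n^{-1}\sum_jr_j(1)$ has mean $\theta_*$ and variance at most $1/n$.

A control's sign is symmetric, and it is nonzero with probability $p_a=2/(2+\Gamma^{-a})$.

*Step 3: mixing the two laws.* Let $\Sigma_T$ be the sum of the treated signs minus its mean, and let $\Sigma_C$ be the sum of the control signs. Their sum $\Sigma_T+\Sigma_C$ depends only on the population. Put $t=m^{-1/2}$ and
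$$
c_a=E_a\cos(t\Sigma_C)=\{1-p_a(1-\cos t)\}^m\ge\tfrac12,\qquad
\phi_a=\frac{\sin\{t(\Sigma_T+\Sigma_C)\}}{2c_a}\in[-1,1].
$$
By the symmetry of $\Sigma_C$, we have $E_a(\phi_a\mid\text{data})=\frac12\sin(t\Sigma_T)$ for both values of $a$. Therefore
$$
\Pi=\tfrac12(1+\phi_0)\Pi_0+\tfrac12(1-\phi_1)\Pi_1
$$
is a probability law under which the observed data still have law exactly $\mathbb P$. Because each $\phi_a$ depends only on the population, the assignment still follows (1) given the population.

*Step 4: the shift in the estimand.* We have
$$
E_\Pi\theta_i-\theta_*=\tfrac12\{E_0(\phi_0\theta_i)-E_1(\phi_1\theta_i)\}.
$$
The treated subjects' part of $\theta_i$ is observed, so it cancels from this difference. For the controls, use $EX_j=1/2$, the symmetry of $\Sigma_C$, and the identity $E_a\{\Sigma_C\sin(t\Sigma_C)\}=-\partial c_a/\partial t$. These give
$$
E_a\Big\{\phi_a\sum_{\text{controls}}r_j(1)\Big\}
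=\frac{m\sin t}4\,E\cos(t\Sigma_T)\,\frac{p_a}{1-p_a(1-\cos t)} .
$$
The last factor increases by at least $p_1-p_0$ as $a$ goes from 0 to 1. Also $E\cos(t\Sigma_T)\ge1-mt^2/2=1/2$, and $\sin t\ge5t/6\ge n^{-1/2}$. Since $p_1-p_0=2(\Gamma-1)/\{3(2\Gamma+1)\}$,
$$
E_\Pi\theta_i\le\theta_*-\frac{p_1-p_0}{32\sqrt n}=\theta_*-\frac{2c}{\sqrt n}.
$$

*Step 5: conclusion.* Because $\Pi\le\Pi_0+\Pi_1$, the variance of $\theta_i$ under $\Pi$ is at most $2/n$. Draw the $I$ strata independently from $\Pi$. By Chebyshev's inequality, $\theta>\theta_*-c/\sqrt n$ with probability at most $2/(c^2I)$. By validity, $L>\theta$ with probability at most $\alpha$. The data have law $\mathbb P$, and $\theta_*\le\underline\theta$. Since $I/N=1/n$, the theorem follows. ∎

## References

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

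Chazottes, J.-R., Collet, P., Külske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 137.

Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association*, 120.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. *Journal of the American Statistical Association*, 115.

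Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. *Biometrics*, 79.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences*, 288.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation*, 84.

Rosenbaum, P. R. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. *Scandinavian Journal of Statistics*, 16.

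Rosenbaum, P. R. (2004). Design sensitivity in observational studies. *Biometrika*, 91.

Rosenbaum, P. R. (2018). Sensitivity analysis for stratified comparisons in an observational study of the effect of smoking on homocysteine levels. *Annals of Applied Statistics*, 12.

Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

Tripathi, R. (2026). On the partition function of a class of Mallows model. arXiv:2605.03647.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 50.

Zhang, J. and Heng, S. (2024). Bridging the gap between design and analysis: Randomization inference and sensitivity analysis for matched observational studies with treatment doses. arXiv:2409.12848.

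Zhang, J., Small, D. S. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. *Biometrika*, 111.
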